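\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dB}{d_{\mathrm B}}
\newcommand{\TI}{\mathsf{TI}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\Mu}{\mathrm{M}}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\Lout}{L_{\mathrm{out}}}

\title{Approximate Message Passing for Matrix GLMs\\ with Any Number of Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

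\begin{document}
\maketitle

\begin{abstract}
Approximate message passing (AMP) estimates the $L$ signals of a matrix generalized linear model from $n$ observations. Tan and Venkataramanan established its state evolution for fixed $L$. We prove that the same recursion is valid with no restriction on $L$. The number of signals may be proportional to $n$ or arbitrarily larger, and the denoisers may couple all of them.

We require a transport inequality for the rows of the signal and auxiliary matrices. Under uniform integrability, it holds for every prior when $L=o(n)$, and for every $L$ when a row consists of independent blocks of $o(n)$ coordinates. Both thresholds are sharp. The theorem also allows sub-Gaussian designs, discontinuous output functions and singular covariances. Gaussian conditioning is unavailable for large $L$, since one iterate can determine the whole design. The proof instead uses a central limit theorem for random combinations of the rows of a matrix, and a leave-one-out argument that needs no derivatives.
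\end{abstract}

\noindent\textbf{Keywords:} Approximate Message Passing, State Evolution, Mixed Regression, Extensive Rank, Transport Inequalities

\section{Introduction}

A matrix generalized linear model (matrix GLM) has $L$ unknown signals, which form the columns of $B\in\reals^{p\times L}$. One observes feature vectors $X_i\in\reals^p$ and responses
\begin{equation}
Y_i=q(B^\top X_i,\Psi_i)\in\reals^{\Lout},\qquad i\in[n],\label{eq:model}
\end{equation}
where $q$ is known and the auxiliary vectors $\Psi_i$ are hidden. \citet{TV23} proposed an approximate message passing (AMP) algorithm for this model. Their Theorem 1 shows that the rows of its iterates follow a Gaussian state evolution when $n$ and $p$ grow proportionally and $L$ stays fixed. We study what happens when $L$ grows as well.

\subsection{Models with Many Signals}

In mixed linear regression, max-affine regression and mixture-of-experts, a scalar response depends on a few signals. If many such responses are measured on each sample, then $L$ is proportional to their number, which can exceed $n$. The signals often share structure, such as a common support, so it is natural to denoise them jointly. In the pooled data problem \citep{TPSV23}, each row of $B$ is the indicator of one of $L$ categories, and $L$ may again be large. We will see that these two examples behave differently.

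\subsection{Approximate Message Passing}

AMP was developed for linear and generalized linear models by \citet{DMM09} and \citet{Ran11}. The standard proof of state evolution conditions the design $X$ on the past iterates \citep{Bol14,BM11,JM13}. Each iteration reveals order $L$ products with $X$. Once $L\ge p$, the pair $(B,XB)$ generically determines $X$, and no randomness is left.

The usual conclusion of that method is that an iterate is close to a matrix with independent Gaussian rows. This also fails for large $L$. If $n=2p$, $L\ge2n$ and $B$ has i.i.d.\ centered Gaussian entries, then $XB$ has rank $n/2$, whereas an $n\times L$ Gaussian matrix is well conditioned. It is therefore not evident that the state evolution predictions survive.

\subsection{Main Contributions}

Theorem \ref{thm:main} shows that they do, for an arbitrary sequence $L=L_n$. Any fixed number of rows of an iterate are asymptotically independent with the predicted law, and empirical averages such as the mean-squared error are predicted correctly. The main hypothesis says that $L/n$ nats of information about a row of $B$ or $\Psi$ barely change its law. Proposition \ref{prop:priors} verifies this for rows made of independent blocks of size $o(n)$. It also shows that state evolution can fail for blocks of size proportional to $n$.

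As in \citet{TV23}, the number of iterations is fixed and no rate is given. Unlike them, we use test functions of order two only, and we prove complete convergence only under a moment condition. The supremum over test functions is taken outside the expectation, which is unavoidable when $L\gg\log n$.

\paragraph{Technical Ideas.} We condition on the design and use the randomness of $(B,\Psi)$. An iterate splits into its conditional mean, which stays close to a matrix of bounded rank, and a fluctuation, which inherits a transport inequality. A slightly noisy linear combination of the rows carries only $O(L)$ nats about the fluctuation, and this forces it to be nearly Gaussian (Lemma \ref{lem:clt}). To identify the Onsager term, we expand the squared norm of the leave-one-out residual and remove a row and a column of $X$ together. This replaces the usual Taylor expansion.

\subsection{Other related work}

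\paragraph{State evolution.} For fixed $L$, \citet{TPSV23} extended the matrix GLM theorem to non-Gaussian designs, using \citet{WZF24}. More general AMP results cover non-separable functions \citep{BMN20,GB23}, non-smooth functions \citep{Yang20,RTA26}, and designs with a fourth-moment tail condition \citep{DK26}. Finite-sample bounds were obtained by \citet{RV18}, \citet{LW22} and \citet{Ree25}. These works concern iterates with a fixed number of columns. Treating each column as a separate step in the bound of \citet{Ree25} gives a constant exponential in $L$. We know of no earlier state evolution theorem for general row-wise denoisers with $L$ of order $n$ or larger. Our leave-one-out representation has the same form as the cavity representations of \citet{CT21}, \citet{BHX25} and \citet{DGPZ26}. Approximating an irregular AMP by a Lipschitz one is also the strategy of \citet{RTA26}.

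\paragraph{Random projections and transport.} Lemma \ref{lem:clt} is a matrix analogue of the conditional central limit theorems of \citet{Sud78}, \citet{DF84} and \citet{Ree17}. It uses Stein kernels, as do \citet{LNP15} and \citet{CFP19}, and a replica device of \citet{Goz09}. The tensorization and concentration arguments follow \citet{Mar86} and \citet{Tal96}.

\section{Preliminaries}

\paragraph{Notation.} The row $A_i$ of a matrix $A$ is regarded as a column vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, while $\|\cdot\|_\op$ and $\|\cdot\|_*$ are the operator and nuclear norms. Constants $C$ never depend on $n$ or $L$. The class $\mathrm{PL}(2)$ consists of the real functions with $|\phi(x)-\phi(y)|\le(1+\|x\|+\|y\|)\|x-y\|$. We use Bessel's inequality in the form $\|\E[az^\top]\|^2\le\E\|a\|^2$, valid when $\E zz^\top=I$. Probability spaces are enlarged whenever a coupling requires it.

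\paragraph{Wasserstein distances.} Let $d_2$ be the quadratic Wasserstein distance, and let $\dB(\Gamma,\Gamma')=d_2(\normal(0,\Gamma),\normal(0,\Gamma'))$. This equals the minimum of $\|\Gamma^{1/2}-S\|$ over square $S$ with $SS^\top=\Gamma'$, so the optimal coupling may be taken jointly Gaussian. The function $\dB^2$ is subadditive and jointly convex. For random matrices $A,A'$ of the same shape,
\begin{equation}
\dB^2(\E A^\top A,\ \E A'^\top A')\le\E\|A-A'\|^2,\label{eq:gel}
\end{equation}
as one sees from a Gaussian pair with the same joint second moments \citep{Gel90}. In particular, the mean and covariance of a law are $1$-Lipschitz in $d_2$. The Powers--St{\o}rmer and Cauchy--Schwarz inequalities give
\begin{equation}
\dB^2(\Gamma,\Gamma')\le\|\Gamma-\Gamma'\|_*\le \dB(\Gamma,\Gamma')\big(\sqrt{\Tr\Gamma}+\sqrt{\Tr\Gamma'}\big).\label{eq:nuc}
\end{equation}

\paragraph{Transport inequalities.} A square-integrable random vector or matrix $A$ satisfies $\TI(a,b)$ if, for every random variable $U$ defined jointly with $A$, there is a copy $A'$ of $A$ that is independent of $U$ and satisfies
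\[
\E\|A-A'\|^2\le a+b\,I(A;U).
\]
Here $I(A;U)$ is the mutual information.

\begin{lemma}\label{lem:TI}
A $K$-Lipschitz image of a $\TI(a,b)$ variable satisfies $\TI(K^2a,K^2b)$. If $A_1,\dots,A_m$ are independent and $A_l$ satisfies $\TI(a_l,b)$, then $A=(A_1,\dots,A_m)$ satisfies $\TI(\sum_la_l,b)$.
\end{lemma}

\begin{proof}
For an image $F(A)$, realize $A$ conditionally independently of $U$ given $F(A)$. Then $I(A;U)=I(F(A);U)$, and $F(A')$ is the required copy. For a product, construct $A_l'$ successively by applying the definition to $A_l$ and $U_l=(U,A_{<l},A'_{<l})$, with fresh randomness at each step. Then $A'$ has the product law and is independent of $U$. Also $\sum_lI(A_l;U_l)=\sum_lI(A_l;U\mid A_{<l})=I(A;U)$.
\end{proof}

\paragraph{Nearly Lipschitz maps.} Let $\varphi$ be a Borel map between Euclidean spaces with $\|\varphi(x)\|\le K(1+\|x\|)$. For $t\ge K$, define its \emph{defect}
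\[
e_t(x)=\sup_{x'}\big(\|\varphi(x')-\varphi(x)\|-t\|x'-x\|\big)\in[0,\,2K(1+\|x\|)].
\]
The triangle inequality gives
\begin{equation}
e_t(x')\le2e_t(x)+2t\|x-x'\|.\label{eq:defect}
\end{equation}
A sequence of such maps with a common $K$ is \emph{nearly Lipschitz} at a sequence of random vectors $v$ if
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\E\, e_t(v)^2=0.
\]
This holds if the Lipschitz constants are bounded. By dominated convergence, it also holds for a fixed map that is almost surely continuous at a fixed square-integrable $v$.

\subsection{Model assumptions}\label{sec:model}

We let $n\to\infty$ with $\delta=n/p$ in a compact subset of $(0,\infty)$. The design $X\in\reals^{n\times p}$ has i.i.d.\ entries distributed as $\zeta/\sqrt n$, where $\zeta$ is a fixed sub-Gaussian variable with mean zero and variance one. Let $\hB^0$ be the initializer. The rows $(B_j,\hB^0_j)$ are i.i.d.\ copies of $(\bar B,\bar B^0)$, and the rows $\Psi_i$ are i.i.d.\ copies of $\bar\Psi$. The three objects $X$, $(B,\hB^0)$ and $\Psi$ are independent. All dimensions, the two row laws, the function $q$ and the denoisers may depend on $n$.

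We scale rows to have norm of order one. For a model with entries of order one, this means dividing $B$, $\Psi$, $Y$ and all iterates by $\sqrt L$. Lipschitz constants are unchanged by this rescaling.

A sequence of laws is \emph{admissible} if it is a mixture $\sum_\tau\pi_\tau P_\tau$ over a fixed finite set of labels $\tau$, where for each $\tau$:
\begin{itemize}
\item $\|w\|^2$ is uniformly integrable in $n$ under $w\sim P_\tau$;
\item $P_\tau$ satisfies $\TI(\eta_n,\ \eta_n n/L)$ for some positive sequence $\eta_n\to0$.
\end{itemize}

\section{AMP for the Matrix GLM}

\paragraph{Algorithm.} Put $\Theta=XB$ and $\hR^{-1}=0$. The algorithm of \citet{TV23} is
\begin{equation}
\begin{aligned}
\Theta^k&=X\hB^k-\hR^{k-1}(F^k)^\top,&\hR^k&=g_k(\Theta^k,Y),\\
B^{k+1}&=X^\top\hR^k-\hB^k(C^k)^\top,\qquad&\hB^{k+1}&=f_{k+1}(B^{k+1}),
\end{aligned}\label{eq:AMP}
\end{equation}
where $g_k$ and $f_{k+1}$ are applied to each row and take values in $\reals^L$. The \emph{deterministic version} uses the matrices $C^k,F^{k+1}$ defined below. The \emph{empirical version}, which is the one in their paper, replaces them by the Jacobian averages $\frac1n\sum_ig_k'(\Theta_i^k,Y_i)$ and $\frac1n\sum_jf_{k+1}'(B_j^{k+1})$. Here $g_k'$ is the Jacobian in the first argument.

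\paragraph{State evolution.} Let $h_k(z,u,v)=g_k(u,q(z,v))$. Given the law of $(\bar B,\bar B^k)$, let $\Sigma^k$ be $\delta^{-1}$ times its second-moment matrix. Draw $(Z,Z^k)\sim\normal(0,\Sigma^k)$ independently of $\bar\Psi$, put $\bar R^k=h_k(Z,Z^k,\bar\Psi)$, and set
\begin{equation}
\Tau^{k+1}=\E[\bar R^k(\bar R^k)^\top],\qquad
\begin{bmatrix}\Mu^{k+1}&C^k\end{bmatrix}\Sigma^k=\E\Big[\bar R^k\begin{bmatrix}Z^\top&(Z^k)^\top\end{bmatrix}\Big].\label{eq:SE1}
\end{equation}
Then draw $G^{k+1}\sim\normal(0,\Tau^{k+1})$ independently of $\bar B$, and set
\begin{equation}
\tB^{k+1}=\Mu^{k+1}\bar B+G^{k+1},\quad \bar B^{k+1}=f_{k+1}(\tB^{k+1}),\quad
F^{k+1}\Tau^{k+1}=\delta^{-1}\E[\bar B^{k+1}(G^{k+1})^\top].\label{eq:SE2}
\end{equation}
By Stein's lemma, for differentiable Lipschitz functions one may take $\Mu^{k+1}=\E\,\partial_zh_k$, $C^k=\E g_k'$ and $F^{k+1}=\delta^{-1}\E f'_{k+1}$. So this is the recursion of \citet{TV23}, written without derivatives and evaluated at the current value of $L$.

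\paragraph{Main result.} We use the following assumptions for every $k\ge0$. Bounds are uniform in $n$ but may depend on $k$.

\medskip\noindent\textbf{(A1)} The laws of $(\bar B,\bar B^0)$ and of $\bar\Psi$ are admissible.

\medskip\noindent\textbf{(A2)} The map $h_k$ is nearly Lipschitz at $(Z,Z^k,\bar\Psi)$, and $f_{k+1}$ is nearly Lipschitz at $\tB^{k+1}$. The chosen solutions $\Mu^{k+1},C^k,F^{k+1}$ of \eqref{eq:SE1}--\eqref{eq:SE2} are bounded in operator norm.

\medskip\noindent\textbf{(A3)} (Empirical version only.) The Jacobians $g_k',f'_{k+1}$ are bounded in operator norm, $C^k=\E g_k'$, and $F^{k+1}=\delta^{-1}\E f_{k+1}'$. Let $(\cD,\bar v,G')$ be either of the triples
\[
\big(f'_{k+1},\ \tB^{k+1},\ \text{a copy of }G^{k+1}\big),\qquad
\big((z,u,v)\mapsto g_k'(u,q(z,v)),\ (Z,Z^k,\bar\Psi),\ \text{a copy of }Z^k\big),
\]
with $G'$ independent of $\bar v$. Whenever random vectors $v$ satisfy $\|v-\bar v\|\to0$ in probability, $\|(\cD(v)-\cD(\bar v))G'\|\to0$ in probability.

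\medskip
Bounded solutions in (A2) exist whenever $f_{k+1}$ and $h_k(\cdot,\cdot,v)$ are uniformly Lipschitz: apply Stein's lemma on the range of the covariance. The continuity in (A3) holds if the Jacobians have a common modulus of continuity. For a model that does not depend on $n$, it follows from their almost sure continuity.

\begin{theorem}\label{thm:main}
Let $L=L_n$ be arbitrary. Assume the model of Section \ref{sec:model}, \textup{(A1)} and \textup{(A2)}. Consider the deterministic version of \eqref{eq:AMP}, or the empirical version under \textup{(A3)}. Let $\mu_{k+1}=\Law(\tB^{k+1},\bar B^{k+1},\bar B)$ and $\nu_k=\Law(Z^k,Z,\bar\Psi)$. Then, for all fixed $k\ge0$ and $r\ge1$,
\begin{equation}
\begin{aligned}
d_2\Big(\Law\big((B_j^{k+1},\hB_j^{k+1},B_j)_{j\le r}\big),\ \mu_{k+1}^{\otimes r}\Big)&\to0,\\
d_2\Big(\Law\big((\Theta_i^k,\Theta_i,\Psi_i)_{i\le r}\big),\ \nu_k^{\otimes r}\Big)&\to0,
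\end{aligned}\label{eq:rows}
\end{equation}
and
\begin{equation}
\begin{aligned}
\sup_{\phi\in\mathrm{PL}(2)}\E\Big|\frac1p\sum_{j=1}^p\phi(B_j^{k+1},\hB_j^{k+1},B_j)-\int\phi\,d\mu_{k+1}\Big|&\to0,\\
\sup_{\phi\in\mathrm{PL}(2)}\E\Big|\frac1n\sum_{i=1}^n\phi(\Theta_i^k,\Theta_i,\Psi_i)-\int\phi\,d\nu_k\Big|&\to0.
\end{aligned}\label{eq:avg}
\end{equation}
Suppose also that $\zeta$ is Gaussian and that $\|(\bar B,\bar B^0)\|$ and $\|\bar\Psi\|$ have bounded sixth moments. Then, for every sequence $\phi_n\in\mathrm{PL}(2)$, each difference $\Delta_n$ in \eqref{eq:avg} converges completely to zero: $\sum_n\Pb(|\Delta_n|>\varepsilon)<\infty$ for all $\varepsilon>0$.
\end{theorem}

The proof is given in Sections \ref{sec:thm}--\ref{sec:pert}. The supremum in \eqref{eq:avg} cannot be moved inside when $L/\log n\to\infty$. Indeed, take $\bar B\sim\normal(0,I/L)$, and let $\phi$ be the distance of its last argument from the set of rows of $B$. Its empirical average is zero. Its integral is at least $\frac12-o(1)$, since every ball of radius $\frac12$ has probability at most $e^{-cL}$.

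\paragraph{Performance measures.} Quadratic test functions give the overlap and the mean-squared error. For example,
\[
\frac1p\|\hB^{k+1}-B\|^2-\E\big\|f_{k+1}(\Mu^{k+1}\bar B+G^{k+1})-\bar B\big\|^2\to0\quad\text{in }L^1.
\]
In the original scale, this is the squared error per entry, averaged over the $L$ signals.

\subsection{The Range of Admissible Priors}

\begin{proposition}\label{prop:priors}
1) The following laws are admissible, as are mixtures of a fixed number of them:
\begin{itemize}
\item[(i)] the law of $m^{-1/2}(w_1,\dots,w_m)$, where the blocks $w_l$ are independent, the variables $\|w_l\|^2$ are uniformly integrable over $l$ and $n$, and $L/m=o(n)$;
\item[(ii)] a law $P$ with uniformly integrable squared norm such that $d_2^2(Q,P)\le b\,\mathrm{KL}(Q\|P)$ for all $Q$, where $bL=o(n)$.
\end{itemize}

2) Let $L=m\ell$, where $\ell\ge cn$ for a constant $c>0$. Let $\bar B=m^{-1/2}(w_1,\dots,w_m)$, where the $w_l$ are independent and uniform on the standard basis of $\reals^\ell$. For Gaussian $\zeta$, the second statements in \eqref{eq:rows} and \eqref{eq:avg} fail at $k=0$.
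\end{proposition}

The proof is given in Section \ref{sec:priors}. The case $m=1$ shows that $L=o(n)$ is the sharp condition when no structure is assumed within a row. The case $m=L$ shows that independent coordinates require no condition on $L$. Part 1(ii) covers Gaussian rows whose covariance, in the original scale, has operator norm $o(n)$.

\section{Examples}

\paragraph{Mixed regression with many responses.} Fix $\delta$ and a scalar model with $\ell$ signals and output function $q_0$. Let $L=\ell\Lout$. In the original scale, response $l$ is $q_0$ applied to the $l$th blocks of $B^\top X_i$ and $\Psi_i$. Suppose the blocks of $\bar\Psi$ are i.i.d., and that $\bar B$ is zero with a fixed probability and otherwise has i.i.d.\ blocks. The block laws are fixed and have finite variance. Let $\bar B^0$ be an independent copy of $\bar B$. By Proposition \ref{prop:priors} and Lemma \ref{lem:TI}, (A1) holds for every $\Lout$.

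The squared defect of the rescaled $q$ is at most the average of the squared defects of $q_0$ over the blocks. So $q$ is nearly Lipschitz whenever $q_0$ has linear growth and is almost surely continuous. Take any rescaled denoisers whose Lipschitz constants and values at the origin are bounded.

For mixed linear regression (with labels clipped to $[0,1]$) and max-affine regression (with known intercepts), $q_0$ is also uniformly Lipschitz in $z$. Thus (A2) holds for every $\Lout$. For mixture-of-experts with linear experts, $q_0$ has jumps, so $h_k$ is generally not Lipschitz, but it is nearly Lipschitz. In that model the bound on $\Mu^{k+1}$ is automatic for a fixed model and fixed denoisers, and remains a hypothesis when $L$ grows.

\paragraph{Pooled data.} Consider a centered design and rows of $B$ that are category indicators. The prior is admissible if $L=o(n)$, whatever the category frequencies. For $L\ge cn$ equally likely categories and a Gaussian design, state evolution fails.

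\section{Proofs and Derivations}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:thm}

We begin with the change of variables of \citet{TV23}. Call the row indices and the column indices of $X$ the two \emph{sides}. Attach $w_i=\Psi_i$ to a row index and $w_j=(B_j,\hB_j^0)$ to a column index, and let $W$ collect all these vectors. Put $(X_s,N_s)=(X,p)$ for even $s$ and $(X_s,N_s)=(X^\top,n)$ for odd $s$. Starting from $A^{-1}=0$ and $A^0=(B,\hB^0)$, consider
\begin{equation}
U^s=X_sA^s-A^{s-1}J_s^\top,\qquad A_i^{s+1}=\varphi_{s+1}(v_i^s),\qquad v_i^s=(U_i^s,w_i),\label{eq:abs}
\end{equation}
where
\begin{align*}
\varphi_{2k+1}((z,u),v)&=h_k(z,u,v),&J_{2k+1}&=\begin{bmatrix}\Mu^{k+1}&C^k\end{bmatrix},\\
\varphi_{2k+2}(u,(b,b^0))&=\big(b,f_{k+1}(u+\Mu^{k+1}b)\big),&J_{2k+2}&=\begin{bmatrix}0\\F^{k+1}\end{bmatrix}.
\end{align*}
Substitution gives $U^{2k}=(\Theta,\Theta^k)$, $A^{2k+1}=\hR^k$, $U^{2k+1}=B^{k+1}-B(\Mu^{k+1})^\top$ and $A^{2k+2}=(B,\hB^{k+1})$. Each array has at most $2L$ columns. The empirical version changes only the blocks $C^k$ and $F^{k+1}$.

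Let $\Gamma_{2k}=\Sigma^k$ and $\Gamma_{2k+1}=\Tau^{k+1}$. Let $\bar v_s=(G_s,\bar w)$, where $G_s\sim\normal(0,\Gamma_s)$ and $\bar w$ is an independent copy of the vector attached to a row of $U^s$. Then $\varphi_{s+1}$ is nearly Lipschitz at $\bar v_s$, and
\begin{equation}
\Gamma_{s+1}=\frac{N_{s+1}}n\E[\varphi_{s+1}(\bar v_s)\varphi_{s+1}(\bar v_s)^\top],\qquad
J_{s+1}\Gamma_s=\frac{N_{s+1}}n\E[\varphi_{s+1}(\bar v_s)G_s^\top].\label{eq:absSE}
\end{equation}
Write $\Lambda$ for any quantity of the form $C(1+\|X\|_\op)^C$. It is independent of $W$ and has bounded moments. Linear growth gives $\Tr\Gamma_s\le C$ and, for both versions,
\begin{equation}
\|A^s\|+\|U^s\|\le\Lambda(\sqrt n+\|W\|).\label{eq:apriori}
\end{equation}
The theorem follows from the next two statements.

\begin{proposition}\label{prop:abs}
Fix $s$ and $r$, and let $\xi$ be an independent copy of a row of $X_s$. For the deterministic version,
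\[
d_2\Big(\Law\big(v_1^s,\dots,v_r^s,(A^s)^\top\xi\big),\ \Law(\bar v_s)^{\otimes r}\otimes\normal(0,\Gamma_s)\Big)\to0.
\]
\end{proposition}

\begin{lemma}\label{lem:pert}
Let $(X',W')$ be random data with $\|X-X'\|_\op+\|W-W'\|/\sqrt n\to0$ in probability. Run on these data the deterministic version, or the empirical version under \textup{(A3)}. The resulting arrays differ by $o_{\Pb}(\sqrt n)$ from those of the deterministic version on $(X,W)$.
\end{lemma}

\paragraph{Laws of the rows.} Proposition \ref{prop:abs} gives \eqref{eq:rows} for the deterministic version. To include $\hB^{k+1}_j$, use $\|\varphi(v)-\varphi(\bar v)\|\le e_t(\bar v)+t\|v-\bar v\|$, and let $n$ and then $t$ tend to infinity. For the empirical version, apply Lemma \ref{lem:pert} with $(X',W')=(X,W)$. By \eqref{eq:apriori}, the squared differences divided by $n$ are uniformly integrable. By exchangeability, each row difference therefore tends to zero in $L^2$.

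\paragraph{Averages.} By exchangeability and Jensen's inequality, each expectation in \eqref{eq:avg} can only increase if we average over the first $r$ rows. By \eqref{eq:rows}, these rows may be replaced by independent samples from the predicted law, at a cost $o(1)$ uniform in $\phi$. Under that law, the variables $\phi-\phi(0)$ are uniformly integrable over $\phi$ and $n$. The $L^1$ law of large numbers thus holds uniformly as $r\to\infty$, which proves \eqref{eq:avg}.

\paragraph{Complete convergence.} Let $\Omega_n$ be the event that the average of $\|w\|^{5/2}$ over all indices is at most a large constant. The Marcinkiewicz--Zygmund inequality with exponent $12/5$ gives $\Pb(\Omega_n^c)=O(n^{-6/5})$. It suffices to show that $\Omega_n'=\Omega_n\cap\{|\Delta_n|>\varepsilon\}$ has exponentially small probability.

Otherwise, along a subsequence, the data $(X',W')$ conditioned on $\Omega_n'$ have relative entropy $H=o(n)$ with respect to $(X,W)$. Talagrand's Gaussian transport inequality couples $X'$ to $X$ with $\E\|X-X'\|^2\le2H/n$. Given $(X,X')$, Marton's inequality for product measures couples $W'$ to $W$ so that, on average, at most $\sqrt{(n+p)H/2}=o(n)$ rows differ. The resulting $X$ and $W$ are independent. By H\"older's inequality and the definition of $\Omega_n$, we have $\|W-W'\|^2=o_\Pb(n)$. Lemma \ref{lem:pert} and \eqref{eq:avg} then give $\Delta_n(X',W')\to0$ in probability, a contradiction. \qed

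\subsection{A Central Limit Theorem for Combinations of Rows}

A centered variable $\zeta$ of variance one has \emph{Stein kernel} $\kappa\ge0$ if $\E[\zeta\psi(\zeta)]=\E[\kappa(\zeta)\psi'(\zeta)]$ for all smooth Lipschitz $\psi$. Then $\E\kappa(\zeta)=1$. A standard Gaussian has $\kappa=1$.

\begin{lemma}\label{lem:clt}
Let $A\in\reals^{N\times d}$ satisfy $\TI(a,b)$ with $b>0$. Put $\bar A=\E A$, $V=\E(A-\bar A)^\top(A-\bar A)$, $\sigma^2=\Tr V$ and $\Delta=a+\sigma\sqrt{bd}$. Let $\xi\in\reals^N$ be independent of $A$, with i.i.d.\ centered entries of variance one and Stein kernel $\kappa\le\kappa_*$. Then, for a universal constant $C$,
\[
\E\,d_2^2\big(\Law(A^\top\xi\mid\xi),\ \normal(\bar A^\top\xi,V)\big)\le C\kappa_*(\Delta+\sigma\sqrt\Delta).
\]
\end{lemma}

\begin{proof}
We may assume $\bar A=0$ and $\sigma>0$. Let $G\sim\normal(0,V)$, $V_i=\E A_iA_i^\top$ and $\beta^2=\E\,\dB^2(\sum_i\kappa(\xi_i)V_i,\,V)$.

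\emph{Step 1: one test function.} Let $\Phi\ge0$ be such that $\Phi-\|\cdot\|^2$ is concave and Lipschitz. We claim that
\begin{equation}
\sqrt{\E\Phi(A^\top\xi)}\le\sqrt{\E\Phi(G)}+6\sqrt{\kappa_*\Delta}+4\beta.\label{eq:onetest}
\end{equation}
From $0\le\Phi(y+x)\le\Phi(y)+\langle\nabla\Phi(y),x\rangle+\|x\|^2$ we get $\|\nabla\Phi\|^2\le4\Phi$ almost everywhere. Hence $\sqrt\Phi$ is $1$-Lipschitz.

Let $\varepsilon^2=\sigma\sqrt{bd}$ and $Y=A^\top\xi+\varepsilon z/\sqrt d$, with $z$ an independent standard Gaussian vector. The capacity bound for the Gaussian channel gives
\[
I(A;Y,\xi)=I(A;Y\mid\xi)\le\frac{d\sigma^2}{2\varepsilon^2}.
\]
So there is a copy $A'$ of $A$, independent of $(Y,\xi)$, with $\E\|A-A'\|^2\le\Delta$. Let $\mathcal K=\sum_i\kappa(\xi_i)\E[A_iA_i^\top\mid Y,\xi]$. Multiply row $i$ of $A$ and $A'$ by $\sqrt{\kappa(\xi_i)}$, and apply \eqref{eq:gel} given $(Y,\xi)$. This yields
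\[
\big(\E\,\dB^2(\mathcal K,V)\big)^{1/2}\le\gamma:=\sqrt{\kappa_*\Delta}+\beta.
\]
Thus $\mathcal K=(V^{1/2}+\Xi)(V^{1/2}+\Xi)^\top$ with $\E\|\Xi\|^2\le\gamma^2$.

Put $S=(V+\varepsilon^2I/d)^{1/2}$ and let $z'$ be another standard Gaussian vector. Define
\[
\Phi_t(y)=\E\Phi(y+\sqrt{1-t}\,Sz'),\qquad u(t)=\E\Phi_t(\sqrt t\,Y).
\]
For $0<t<1$, the Hessian $H=\nabla^2\Phi_t(\sqrt t\,Y)$ is bounded and satisfies $H\preceq2I$. Integration by parts in $\xi$, $z$ and $z'$ gives
\[
u'(t)=\tfrac12\E\Tr\big((\mathcal K-V)H\big)=\E\langle\Xi,HV^{1/2}\rangle+\tfrac12\E\Tr(\Xi^\top H\Xi)\le\gamma\big(\E\|HS\|^2\big)^{1/2}+\gamma^2.
\]
Also $\sqrt{1-t}\,HS=\E_{z'}[\nabla\Phi(\sqrt t\,Y+\sqrt{1-t}\,Sz')z'^\top]$. Bessel's inequality therefore gives $\E\|HS\|^2\le4u(t)/(1-t)$. It follows that
\[
\frac{d}{dt}\sqrt{u+\gamma^2}\le\frac{\gamma}{\sqrt{1-t}}+\frac\gamma2,
\]
and so $\sqrt{u(1)}\le\sqrt{u(0)}+4\gamma$. Removing the added noise at both ends costs $2\varepsilon\le2\sqrt\Delta$. This proves \eqref{eq:onetest}.

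\emph{Step 2: replicas.} Place $m$ independent copies of $A$ side by side. The resulting $N\times md$ matrix satisfies $\TI(ma,b)$, and its parameters $\Delta$ and $\beta^2$ are at most $m$ times those of $A$. Apply \eqref{eq:onetest} to it with
\[
\Phi(y_1,\dots,y_m)=m\,d_2^2\Big(\frac1m\sum_l\delta_{y_l},\ \normal(0,V)\Big)=\inf\sum_l\int\|y_l-x\|^2\,d\lambda_l(x).
\]
The infimum is over probability measures $\lambda_l$ whose average is $\normal(0,V)$. Thus $\Phi-\|\cdot\|^2$ is an infimum of affine functions with bounded slopes, as required. By convexity of $d_2^2$, the left side of \eqref{eq:onetest} is at least $\sqrt m$ times the left side of \eqref{eq:replica} below. On the right side, $\E\Phi(G)/m\to0$ as $m\to\infty$ by the law of large numbers in $d_2$. Hence
\begin{equation}
\Big(\E\,d_2^2\big(\Law(A^\top\xi\mid\xi),\normal(0,V)\big)\Big)^{1/2}\le6\sqrt{\kappa_*\Delta}+4\beta.\label{eq:replica}
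\end{equation}

\emph{Step 3: bounding $\beta$.} For a standard Gaussian vector $g$ in place of $\xi$, we have $\beta=0$. So \eqref{eq:replica}, \eqref{eq:gel} and \eqref{eq:nuc} give $\E\|\mathrm{Cov}(A^\top g\mid g)-V\|_*\le12\sigma\sqrt\Delta$. Averaging over the signs of the $g_i$ shows that $\E\|\sum_i(g_i^2-1)V_i\|_*\le12\sigma\sqrt\Delta$.

Now take general $\xi$, and let $\epsilon_i$ be independent random signs. Then
\[
\beta^2\le\E\Big\|\sum_i(\kappa(\xi_i)-1)V_i\Big\|_*\le2\kappa_*\E\Big\|\sum_i\epsilon_iV_i\Big\|_*\le C\kappa_*\E\Big\|\sum_i(g_i^2-1)V_i\Big\|_*.
\]
The first inequality is \eqref{eq:nuc}, and the second is symmetrization and contraction. For the third, take an independent copy $g'$ of $g$, note that $g_i^2-g_i'^2$ has the law of $\epsilon_i|g_i^2-g_i'^2|$, and apply Jensen's inequality to the absolute values. Substituting in \eqref{eq:replica} proves the lemma.
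\end{proof}

\subsection{Proof of Proposition \ref{prop:abs}: the Lipschitz Case}

In this subsection the $\varphi_s$ have bounded Lipschitz constants and $\zeta$ has a bounded Stein kernel. For random quantities, $o(1)$ means convergence to zero in $L^2$.

\paragraph{Conditioning.} Generate each $w_i$ by first drawing its label $\tau_i$. Let $\cE$ consist of $X$ and all the labels. Given $\cE$, Lemma \ref{lem:TI} shows that $W$ satisfies $\TI(Cn\eta_n,\eta_nn/L)$. All the arrays in \eqref{eq:abs} are $\Lambda$-Lipschitz in $W$. After division by $\sqrt n$, they therefore satisfy $\TI(\Lambda\eta_n,\Lambda\eta_n/L)$, with $\sigma^2\le\Lambda$ and $d\le CL$. So the error in Lemma \ref{lem:clt} is at most
\begin{equation}
\Lambda\eta_n^{1/4}.\label{eq:err}
\end{equation}
The same holds for uniformly Lipschitz images of the arrays that have $O(L)$ columns. This is the only place where the size of $L$ enters.

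\paragraph{Leaving indices out.} For a set $I$ of indices, a superscript $[I]$ means that the corresponding rows or columns of $X$ are set to zero. For $i\in I$, the vector $w_i$ then affects only row $i$ of the arrays on its own side.

If $X$ is replaced by any matrix $X'$, subtracting the two recursions gives
\begin{equation}
\|A^s-A'^s\|+\|U^s-U'^s\|\le C(1+\|X'\|_\op)^C\sum_{u\le s}\|(X_u-X_u')A^u\|.\label{eq:Xpert}
\end{equation}
When $i$ runs over either side, $\sum_i\|(X_u-X_u^{[i]})A^u\|^2\le\|X\|_\op^2\|A^u\|^2$. Hence, writing $A=A^s$ and $U=U^s$, we have the deterministic bound
\begin{equation}
\sum_i\big(\|A-A^{[i]}\|^2+\|U-U^{[i]}\|^2\big)\le\Lambda(n+\|W\|^2).\label{eq:loo}
\end{equation}
The same estimates and exchangeability give $\E\|A-A^{[I]}\|^2=O(1)$ for a fixed number of indices on one side.

\paragraph{Clustered matrices.} Let $\mathcal P_m$ be the set of orthogonal projections onto spans of the indicators of at most $m$ disjoint index sets, each of size at least $\sqrt n$. Define
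\[
\omega_m(M)=n^{-1/2}\min_{P\in\mathcal P_m}\|M-PM\|.
\]
Let $\xi$ have i.i.d.\ entries distributed as $\zeta/\sqrt n$, and let $P\in\mathcal P_m$. For fixed $m$, there is a coupling with $g\sim\normal(0,I/n)$ such that
\begin{equation}
\E[\xi\mid P\xi]=P\xi,\qquad n\,\E\|P(\xi-g)\|^2\to0\quad\text{uniformly in }P.\label{eq:cluster}
\end{equation}
The first statement follows from exchangeability within each set. The second is the scalar central limit theorem in $d_2$, applied to each set.

\paragraph{The induction.} At stage $s$, write $A=A^s$ and $U=U^s$, and let $x_i$ be row $i$ of $X_s$. A bar over an array denotes conditional expectation given $\cE$. Put
\[
\widehat Q=\tfrac1n\bar A^\top\bar A,\qquad\widehat V=\tfrac1n\E[(A-\bar A)^\top(A-\bar A)\mid\cE],\qquad y_i=(\bar A^{[i]})^\top x_i.
\]
We prove the following three statements.
\begin{itemize}
\item[$(a_s)$] There are deterministic $Q_s,V_s\succeq0$ with $Q_s+V_s=\Gamma_s$ such that $\dB(\widehat Q,Q_s)$ and $\dB(\widehat V,V_s)$ are $o(1)$. Moreover, $\lim_m\limsup_n\E\,\omega_m(\bar A)^2=0$.
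\item[$(b_s)$] $U_i=(A^{[i]})^\top x_i+o(1)$.
\item[$(c_s)$] Let $\rho=\normal(0,Q_s)\otimes\pi$, where $\pi$ is the law of $\tau_i$. For each fixed $r$,
\begin{align*}
d_2\Big(\Law\big((U_i,w_i)_{i\le r}\mid\cE\big),\ \bigotimes_{i\le r}\big(\normal(y_i,V_s)\otimes P_{\tau_i}\big)\Big)&=o(1),\\
d_2\Big(\Law\big((y_i,\tau_i)_{i\le r}\big),\ \rho^{\otimes r}\Big)&\to0.
\end{align*}
\end{itemize}
Statement $(b_0)$ is exact, and $(a_0)$ is proved at the end of Step 2.

\paragraph{Step 1: $(a_s)$ and $(b_s)$ imply $(c_s)$.} Let $I=[r]$. For $i\in I$, the array $A^{[i]}-A^{[I]}$ is independent of $x_i$ and has mean squared norm $O(1)$. Therefore
\begin{equation}
U_i=(A^{[I]})^\top x_i+o(1),\qquad y_i=(\bar A^{[I]})^\top x_i+o(1).\label{eq:cavity}
\end{equation}
By \eqref{eq:gel}, statement $(a_s)$ also holds for $A^{[I]}$.

Condition on $X^{[I]}$ and the labels outside $I$. These determine the law of $A^{[I]}$ given $\cE$, and $A^{[I]}$ is independent of $(x_i,\tau_i,w_i)_{i\in I}$. Apply Lemma \ref{lem:clt} to the block-diagonal matrix with $r$ identical blocks $A^{[I]}/\sqrt n$, with weights $\sqrt n(x_1,\dots,x_r)$. Together with \eqref{eq:err}, \eqref{eq:cavity} and $(a_s)$, this gives the first part of $(c_s)$.

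Under the same conditioning, choose $P$ attaining $\omega_m(\bar A^{[I]})$. Couple the $x_i$ to independent Gaussian vectors $g_i$ as in \eqref{eq:cluster}. Then $(\bar A^{[I]})^\top(x_i-g_i)$ has conditional $L^2$ norm at most $2\omega_m(\bar A^{[I]})+o(1)$. The vectors $(\bar A^{[I]})^\top g_i$ are conditionally i.i.d.\ Gaussian, with covariance $o(1)$ away from $Q_s$, and are independent of $(\tau_i)_{i\in I}$. Letting $n$ and then $m$ tend to infinity gives the second part.

\paragraph{Step 2: $(a_s)$ and $(c_s)$ imply $(a_{s+1})$.} Let $\rho_m$ be the empirical law of $m$ independent samples from $\rho$. We first show that
\begin{equation}
\lim_{m\to\infty}\limsup_n\E\,d_2^2(\rho_m,\rho)=0.\label{eq:sample}
\end{equation}
By $(a_s)$, $Q_s$ is within $\omega_l(\bar A)+o(1)$ in $\dB$ of a matrix of rank at most $l$. So the sum of its eigenvalues beyond the $l$th tends to zero as $n$ and then $l$ tend to infinity. After projection on the top $l$ eigenvectors, $\rho$ is a uniformly Lipschitz image of $\normal(0,I_l)\otimes\pi$. These laws form a compact family in $d_2$, on which the law of large numbers is uniform. This proves \eqref{eq:sample}.

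Let $\widehat\rho$ be the empirical law of all the pairs $(y_i,\tau_i)$. By convexity and exchangeability, $\E d_2^2(\widehat\rho,\rho)$ is at most the corresponding quantity for the first $m$ pairs. So $(c_s)$ and \eqref{eq:sample} give $d_2(\widehat\rho,\rho)=o(1)$.

Let $\alpha(y,\tau)$ and $\Upsilon(y,\tau)$ be the mean and covariance of $\varphi_{s+1}(u,w)$ under $\normal(y,V_s)\otimes P_\tau$. Give the labels the discrete metric. By \eqref{eq:gel}, both functions are uniformly Lipschitz, the second with respect to $\dB$. Define
\[
Q_{s+1}=\frac{N_{s+1}}n\int\alpha\alpha^\top d\rho,\qquad V_{s+1}=\frac{N_{s+1}}n\int\Upsilon\,d\rho.
\]
Their sum is $\Gamma_{s+1}$ by \eqref{eq:absSE}. By $(c_s)$, the conditional mean and covariance of $A_i^{s+1}$ are $o(1)$ away from $\alpha(y_i,\tau_i)$ and $\Upsilon(y_i,\tau_i)$. Average over $i$, and use convexity of $\dB^2$ together with $d_2(\widehat\rho,\rho)=o(1)$. This proves the two convergence statements in $(a_{s+1})$.

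It also shows that the empirical law of the rows of $\bar A^{s+1}$ is within $\chi=Cd_2(\rho_m,\rho)+o(1)$ of the image of $\rho_m$ under $\alpha$. Let $\alpha_1,\dots,\alpha_m$ be the atoms of that image. Group the rows by their nearest atom, and discard groups of size below $\sqrt n$. Projecting on the remaining groups gives
\[
\omega_m(\bar A^{s+1})^2\le C\chi^2+2n^{-1/2}\sum_{l\le m}\|\alpha_l\|^2.
\]
Taking expectations and using \eqref{eq:sample} completes $(a_{s+1})$.

Given $\cE$, row $j$ of $A^0$ has law $P_{\tau_j}$. So the same argument, with no Gaussian variable and with $\varphi(w)=w$, proves $(a_0)$.

\paragraph{Step 3: $(a_{s-1})$ and $(b_{s-1})$ imply $(b_s)$.} Write $H=A^{s-1}$, $N=N_s$ and $J=J_s$. Let $x_{ij}$ and $x^j$ denote the entries and columns of $X_s$. Define the residual $R$ by
\[
R_i=U_i-(A^{[i]})^\top x_i=\sum_jx_{ij}(A_j-A_j^{[i]})-JH_i.
\]
We know that $\E\|R\|^2=O(n)$. By exchangeability, it suffices to show that it is $o(n)$.

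Let $R^{[j]}$ be the residual computed with column $j$ of $X_s$ set to zero. Let $x_i^{[j]}$ be $x_i$ with its $j$th entry set to zero. Then
\[
R_i-R_i^{[j]}=U_i-U_i^{[j]}-(A^{[i]}-A^{[i,j]})^\top x_i^{[j]}-x_{ij}A_j^{[i]}.
\]
Both $A^{[i]}$ and $A^{[i,j]}$ are independent of $x_i$. So the last two terms have mean squared norms at most $\E\|A^{[i]}-A^{[i,j]}\|^2/n$ and $\E\|A_j^{[i]}\|^2/n$. Applying \eqref{eq:loo} and \eqref{eq:apriori} to $X$ and to each $X^{[i]}$ gives
\begin{equation}
\sum_j\E\|R-R^{[j]}\|^2=O(n).\label{eq:Rloo}
\end{equation}

Now expand
\[
\E\|R\|^2=\sum_{i,j}\E\big[x_{ij}\langle R_i,A_j-A_j^{[i]}\rangle\big]-\E\langle R,HJ^\top\rangle.
\]
By Cauchy--Schwarz, replacing $R_i$ by $R_i^{[j]}$ in the double sum changes it by at most
\[
\Big(\sum_j\E\|R-R^{[j]}\|^2\Big)^{1/2}\Big(\E\Big[\max_{i,j}x_{ij}^2\,\sum_i\|A-A^{[i]}\|^2\Big]\Big)^{1/2}=O(\sqrt{n\log n}).
\]
Here we used \eqref{eq:Rloo}, \eqref{eq:loo} and sub-Gaussianity. Next, $\E[x_{ij}\langle R_i^{[j]},A_j^{[i]}\rangle]=0$, because neither vector depends on $x_{ij}$. Hence
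\begin{equation}
\E\|R\|^2=\sum_j\E\big\langle(R^{[j]})^\top x^j,A_j\big\rangle-\E\langle R,HJ^\top\rangle+o(n).\label{eq:dual}
\end{equation}

By $(b_{s-1})$, we have $A_j=\varphi_s((H^{[j]})^\top x^j,w_j)+o(1)$. The pair $(R^{[j]},H^{[j]})$ is independent of $(x^j,w_j)$. We may therefore integrate out $w_j$ and replace $x^j$ by a copy $\xi$ that is independent of all the data. After this, \eqref{eq:loo} and \eqref{eq:Rloo} let us drop the superscripts $[j]$ at a cost $o(1)$ per term. Also $\langle R,HJ^\top\rangle=n\,\E_\xi\langle R^\top\xi,JH^\top\xi\rangle$. Define
\[
\psi(u)=\E\varphi_s(u,\bar w)-\frac nNJu,\qquad D=n\,\E_\xi\big[\xi\,\psi(H^\top\xi)^\top\big].
\]
Then \eqref{eq:dual} becomes
\[
\frac1N\E\|R\|^2=\E\langle R^\top\xi,\psi(H^\top\xi)\rangle+o(1)=\frac1n\E\langle R,D\rangle+o(1).
\]
It remains to prove that $\E\|D\|^2=o(n)$.

The map $\psi$ is uniformly Lipschitz, $\psi(0)$ is bounded, and \eqref{eq:absSE} says that
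\begin{equation}
\E[\psi(G_{s-1})G_{s-1}^\top]=0.\label{eq:orth}
\end{equation}
By Bessel's inequality, $D$ is a Lipschitz function of $H$ with the same constant as $\psi$, and it vanishes at $H=0$. So Lemma \ref{lem:clt} and \eqref{eq:err} apply to $(D,H)/\sqrt n$ given $\cE$. They yield
\[
\frac1n\E\|D\|^2=\E\langle D^\top\xi,\psi(H^\top\xi)\rangle
=\E\big\langle\bar D^\top\xi+G_D,\ \psi(\bar H^\top\xi+G_H)\big\rangle+o(1).
\]
Here, given $\cE$, the pair $(G_D,G_H)$ is centered Gaussian and independent of $\xi$. The covariance of $G_H$ is the matrix $\widehat V$ of stage $s-1$.

Choose $P$ attaining $\omega=\omega_m(\bar H)$. We make four replacements in the last expectation.
\begin{enumerate}
\item Replace $\bar H^\top\xi$ by $\bar H^\top P\xi$. This costs $O((\E\omega^2)^{1/2})$.
\item Replace $\bar D^\top\xi$ by $\bar D^\top P\xi$. This costs nothing, since $\E[\xi\mid P\xi,\cE]=P\xi$.
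\item Replace $P\xi$ by $Pg$. This costs $o(1)$ by \eqref{eq:cluster}. The two vectors are now centered and jointly Gaussian given $\cE$.
\item By $(a_{s-1})$, the covariance of $\bar H^\top Pg+G_H$ is within $\omega+o(1)$ of $\Gamma_{s-1}$. Replace this vector by an optimally coupled $G\sim\normal(0,\Gamma_{s-1})$, keeping all vectors jointly Gaussian given $\cE$. This costs $O((\E\omega^2)^{1/2})+o(1)$.
\end{enumerate}
Given $\cE$ and $G$, the mean of $\bar D^\top Pg+G_D$ is linear in $G$. So the resulting expectation is zero by \eqref{eq:orth}. Letting $n$ and then $m$ tend to infinity proves $(b_s)$ and closes the induction.

\paragraph{Conclusion.} Since $Q_s+V_s=\Gamma_s$, statement $(c_s)$ shows that $(v_i^s)_{i\le r+1}$ is asymptotically distributed as $r+1$ independent copies of $\bar v_s$. Apply \eqref{eq:cavity} with $I=[r+1]$. Replacing $x_{r+1}$ by $\xi$ leaves the joint law of the right sides and $(w_i)_{i\le r}$ unchanged. Finally, $(A^{[I]})^\top\xi=A^\top\xi+o(1)$. This proves the proposition in the present case.

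\subsection{Proof of Proposition \ref{prop:abs}: the General Case}

Write $\|A\|_{(n)}^2=\E\|A\|^2/n$. By exchangeability, the conclusion of the proposition passes to any recursion whose $A^s$, $U^s$ and $\Gamma_s$ can be approximated arbitrarily well, in $\|\cdot\|_{(n)}$ and $\dB$, by those of recursions that satisfy it.

\paragraph{General designs.} Keep the $\varphi_s$ Lipschitz. Form $\zeta'$ by truncating $\zeta$ at level $1/\theta$, centering, adding an independent $\normal(0,\theta^2)$ variable, and normalizing the variance. Its density $\varrho$ is smooth and positive, and $-\varrho'(x)/(x\varrho(x))$ is bounded below by a positive constant for large $|x|$. So its Stein kernel $\varrho(x)^{-1}\int_x^\infty y\varrho(y)\,dy$ is bounded.

Apply this construction to each entry to obtain $X'$. For independent centered entries, \citet{Lat05} proved that
\[
\E\|M\|_\op\le C\Big[\max_i\Big(\sum_j\E M_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E M_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E M_{ij}^4\Big)^{1/4}\Big].
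\]
Thus $\E\|X-X'\|_\op\le C\|\zeta-\zeta'\|_{L^4}$, which tends to zero with $\theta$. All moments of $\|X'\|_\op$ are bounded uniformly in $n$ and small $\theta$. By \eqref{eq:Xpert}, \eqref{eq:apriori} and H\"older's inequality, the two recursions become arbitrarily close in $\|\cdot\|_{(n)}$ as $\theta\to0$. They have the same $\Gamma_s$, so the proposition holds for $\zeta$.

\paragraph{Lipschitz approximants.} A map $\varphi$ with defect $e_t$ has a $\sqrt2t$-Lipschitz approximant $\tilde\varphi$ such that $\|\varphi-\tilde\varphi\|\le e_t$ everywhere. To see this, take orthonormal vectors $\mathbf 1_x$ indexed by the points $x$, and lift $x$ to $(\sqrt2\,tx,\ e_t(x)\mathbf 1_x)$. For $x\ne x'$,
\[
\|\varphi(x)-\varphi(x')\|^2\le2t^2\|x-x'\|^2+e_t(x)^2+e_t(x')^2.
\]
So $\varphi$ is $1$-Lipschitz on the lifted set. Kirszbraun's theorem extends it to the whole Hilbert space with the same constant. Let $\tilde\varphi(x)$ be the value of this extension at $(\sqrt2\,tx,0)$.

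\paragraph{Nearly Lipschitz maps.} We show by induction on $s$ that there are Lipschitz recursions, marked by tildes and satisfying \eqref{eq:absSE}, for which
\[
\limsup_n\max_{u\le s}\Big(\|A^u-\tilde A^u\|_{(n)}+\|U^u-\tilde U^u\|_{(n)}+\dB(\Gamma_u,\tilde\Gamma_u)\Big)
\]
is arbitrarily small. This is trivial for $s=0$. Assume it at stage $s$, so that the proposition holds at that stage.

Fix $\varepsilon>0$. Choose $t\ge1$ so that the defect of $\varphi=\varphi_{s+1}$ satisfies $\limsup_n\E e_t(\bar v_s)^2\le\varepsilon^2$. By \eqref{eq:defect}, $\limsup_n\E e_t(v_1^s)^2\le4\varepsilon^2$. Take a Lipschitz recursion with error at most $\varepsilon/t$ up to stage $s$. Extend it by $\tilde\varphi$ and a bounded solution $\tilde J$ of \eqref{eq:absSE}. In what follows, bounds hold for large $n$, and implied constants do not depend on $t$.

We have $\|\varphi(v)-\tilde\varphi(\tilde v)\|\le e_t(v)+\sqrt2\,t\|v-\tilde v\|$. This gives $\|A^{s+1}-\tilde A^{s+1}\|_{(n)}=O(\varepsilon)$. Write $G_s=Sz$ and $\tilde G_s=\tilde Sz$, with $z$ standard Gaussian and $\|S-\tilde S\|=\dB(\Gamma_s,\tilde\Gamma_s)$. The same inequality shows that $a=\varphi(Sz,\bar w)$ and $\tilde a=\tilde\varphi(\tilde Sz,\bar w)$ differ by $O(\varepsilon)$ in $L^2$. Hence $\dB(\Gamma_{s+1},\tilde\Gamma_{s+1})=O(\varepsilon)$.

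Put $J=J_{s+1}$. Since $a$ depends on $z$ only through $Sz$, equation \eqref{eq:absSE} is equivalent to $JS=(N_{s+1}/n)\E[az^\top]$. The same holds with tildes. By Bessel's inequality,
\[
\|(J-\tilde J)\tilde S\|\le\|JS-\tilde J\tilde S\|+\|J\|_\op\|S-\tilde S\|=O(\varepsilon).
\]
The proposition for the Lipschitz recursion now gives
\[
\|\tilde A^s(J-\tilde J)^\top\|_{(n)}^2=\E\|(J-\tilde J)(\tilde A^s)^\top\xi\|^2=\|(J-\tilde J)\tilde S\|^2+o(1).
\]
Finally,
\[
U^{s+1}-\tilde U^{s+1}=X_{s+1}(A^{s+1}-\tilde A^{s+1})-(A^s-\tilde A^s)J^\top-\tilde A^s(J-\tilde J)^\top.
\]
Each term is $O(\varepsilon)$ in $\|\cdot\|_{(n)}$. For the first, the event that $\|X\|_\op$ exceeds a large constant contributes $o(1)$ by \eqref{eq:apriori}. This completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:pert}}\label{sec:pert}

Mark the perturbed run by primes. The claim is immediate for $A^0$ and $U^0$. Assume it up to stage $s$, and abbreviate $v_i=v_i^s$. Then
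\[
\|A^{s+1}-A'^{s+1}\|\le t\Big(\sum_i\|v_i-v_i'\|^2\Big)^{1/2}+\Big(\sum_ie_t(v_i)^2\Big)^{1/2}.
\]
By Proposition \ref{prop:abs} and \eqref{eq:defect}, $\lim_t\limsup_n\E e_t(v_1)^2=0$. So the left side is $o_\Pb(\sqrt n)$. For the deterministic version, the claim for $U^{s+1}$ follows by subtracting the recursions.

For the empirical version, $J'_{s+1}$ is bounded, and the only additional term is $A^s(J_{s+1}'-J_{s+1})^\top$. We have $J'_{s+1}-J_{s+1}=\frac1n\sum_i\cD_0(v_i')$, where $\cD_0$ is the relevant Jacobian, padded with zeros and centered so that $\E\cD_0(\bar v_s)=0$. Let $i_1,i_2$ be independent uniform indices, and let $\xi$ be an independent copy of a row of $X_s$. Then
\[
\frac1n\E\|A^s(J_{s+1}'-J_{s+1})^\top\|^2=\Big(\frac{N_{s+1}}n\Big)^2\,\E\big\langle\cD_0(v'_{i_1})(A^s)^\top\xi,\ \cD_0(v'_{i_2})(A^s)^\top\xi\big\rangle.
\]
Proposition \ref{prop:abs} couples $(v_{i_1},v_{i_2},(A^s)^\top\xi)$, with vanishing $L^2$ error, to independent copies $(\bar v^{(1)},\bar v^{(2)},G')$ of $\bar v_s$, $\bar v_s$ and $G_s$. By induction, $v'_{i_l}-v_{i_l}\to0$ in probability for $l=1,2$. Assumption (A3) and the uniform integrability of $\|G'\|^2$ then give
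\[
\cD_0(v'_{i_l})(A^s)^\top\xi-\cD_0(\bar v^{(l)})G'\to0\quad\text{in }L^2.
\]
By independence, $\E\langle\cD_0(\bar v^{(1)})G',\cD_0(\bar v^{(2)})G'\rangle=0$. Hence the additional term is $o_\Pb(\sqrt n)$. \qed

\subsection{Proof of Proposition \ref{prop:priors}}\label{sec:priors}

\paragraph{Proof of part 1.} For (i), put $u(t)=\sup_{l,n}\E[\|w_l\|^2\mathbf 1\{\|w_l\|^2>t\}]$, so that $u(t)\to0$ as $t\to\infty$. Given any $U$, maximally couple $\Law(w_l\mid U)$ to $\Law(w_l)$. This gives a copy $w_l'$ independent of $U$. By Pinsker's inequality, for every $\theta>0$,
\[
\Pb(w_l\ne w_l')\le\sqrt{I(w_l;U)/2}\le\theta+I(w_l;U)/\theta.
\]
Also $\E\|w_l-w_l'\|^2\le4t\,\Pb(w_l\ne w_l')+4u(t)$. By Lemma \ref{lem:TI}, the whole row satisfies
\[
\TI\big(4t\theta+4u(t),\ 4t/(\theta m)\big).
\]
Take $\theta=\sqrt{L/(mn)}\to0$ and $t=\theta^{-1/2}$. Then $4t/(\theta m)=4\sqrt\theta\,n/L$, so we may take $\eta_n=4\sqrt\theta+4u(\theta^{-1/2})$. The squared norm of the row is an average of uniformly integrable variables, and is therefore uniformly integrable.

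For (ii), apply the assumed inequality to $Q=\Law(w\mid U)$ and average over $U$. This gives $\TI(0,b)$, and we take $\eta_n=bL/n+1/n$. Mixtures are covered by the definition.

\paragraph{Proof of part 2.} Use the test function $\phi=\|\Theta_i\|_1/\sqrt L$, which is $1$-Lipschitz. A column of $B$ has squared norm $N/m$, where $N\sim\mathrm{Binomial}(p,1/\ell)$. Given $B$, the corresponding entry of $\Theta_i$ has law $\normal(0,N/(mn))$. Each entry of $Z$ has law $\normal(0,\E N/(mn))$. Therefore
\[
\int\phi\,d\nu_0=\sqrt{\frac2{\pi\delta}},\qquad\E\phi(\Theta_i)=\sqrt{\frac2{\pi\delta}}\ \E\sqrt{\frac N{\E N}}.
\]
By Cauchy--Schwarz,
\[
\E\sqrt{N/\E N}\le\Pb(N>0)^{1/2}=\big(1-(1-1/\ell)^p\big)^{1/2}.
\]
This is bounded away from one because $\ell\ge cn$. So the two expectations stay a positive distance apart, and both statements fail. \qed

{\small
\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{BHX25} Z.~Bao, Q.~Han and X.~Xu. A leave-one-out approach to approximate message passing. \emph{Ann. Appl. Probab.}, 2025.

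\bibitem[Bayati and Montanari(2011)]{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 57, 2011.

\bibitem[Berthier et~al.(2020)]{BMN20} R.~Berthier, A.~Montanari and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 9, 2020.

\bibitem[Bolthausen(2014)]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

\bibitem[Chen and Tang(2021)]{CT21} W.-K.~Chen and S.~Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.}, 386, 2021.

\bibitem[Courtade et~al.(2019)]{CFP19} T.~Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 55, 2019.

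\bibitem[Dandi et~al.(2026)]{DGPZ26} Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573, 2026.

\bibitem[Diaconis and Freedman(1984)]{DF84} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12, 1984.

\bibitem[Donoho et~al.(2009)]{DMM09} D.~Donoho, A.~Maleki and A.~Montanari. Message-passing algorithms for compressed sensing. \emph{Proc. Natl. Acad. Sci.}, 106, 2009.

\bibitem[Dwivedi and Kim(2026)]{DK26} R.~Dwivedi and T.~Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.

\bibitem[Gelbrich(1990)]{Gel90} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147, 1990.

\bibitem[Gerbelot and Berthier(2023)]{GB23} C.~Gerbelot and R.~Berthier. Graph-based approximate message passing iterations. \emph{Inf. Inference}, 12, 2023.

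\bibitem[Gozlan(2009)]{Goz09} N.~Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. \emph{Ann. Probab.}, 37, 2009.

\bibitem[Javanmard and Montanari(2013)]{JM13} A.~Javanmard and A.~Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. \emph{Inf. Inference}, 2, 2013.

\bibitem[Lata{\l}a(2005)]{Lat05} R.~Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133, 2005.

\bibitem[Ledoux et~al.(2015)]{LNP15} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25, 2015.

\bibitem[Li and Wei(2022)]{LW22} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

\bibitem[Marton(1986)]{Mar86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 32, 1986.

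\bibitem[Ranasinghe et~al.(2026)]{RTA26} K.~R.~R.~Ranasinghe, T.~Takahashi and G.~T.~F.~de~Abreu. On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256, 2026.

\bibitem[Rangan(2011)]{Ran11} S.~Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{Proc. IEEE ISIT}, 2011.

\bibitem[Reeves(2017)]{Ree17} G.~Reeves. Conditional central limit theorems for Gaussian projections. \emph{Proc. IEEE ISIT}, 2017. arXiv:1612.09252.

\bibitem[Reeves(2025)]{Ree25} G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

\bibitem[Rush and Venkataramanan(2018)]{RV18} C.~Rush and R.~Venkataramanan. Finite sample analysis of approximate message passing algorithms. \emph{IEEE Trans. Inf. Theory}, 64, 2018.

\bibitem[Sudakov(1978)]{Sud78} V.~N.~Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Dokl. Akad. Nauk SSSR}, 243, 1978.

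\bibitem[Talagrand(1996)]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Tan and Venkataramanan(2023)]{TV23} N.~Tan and R.~Venkataramanan. Mixed regression via approximate message passing. arXiv:2304.02229, 2023.

\bibitem[Tan et~al.(2023)]{TPSV23} N.~Tan, P.~Pascual~Cobo, J.~Scarlett and R.~Venkataramanan. Approximate message passing with rigorous guarantees for pooled data and quantitative group testing. arXiv:2309.15507, 2023.

\bibitem[Wang et~al.(2024)]{WZF24} T.~Wang, X.~Zhong and Z.~Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem[Yang(2020)]{Yang20} G.~Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

\end{thebibliography}
}

\end{document}
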